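\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\pout}{p_{\mathsf{out}}}
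\newcommand{\escore}{\varepsilon_{\mathsf{score}}}
\newcommand{\ebias}{\varepsilon_{\mathsf{bias}}}
\newcommand{\evar}{\varepsilon_{\mathsf{var}}}
\newcommand{\Kc}{K_{\mathsf{cover}}}
\newcommand{\Nc}{N^{\mathsf{cover}}}
\newcommand{\wY}{\widetilde{Y}}
\newcommand{\hY}{\widehat{Y}}

\title{Denoising diffusion probabilistic models tolerate\\ large random score errors on low-dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of steps needed by the denoising diffusion probabilistic model (DDPM) is known to depend on the intrinsic dimension $k$ of the data rather than on the ambient dimension $d$. These guarantees still require the score error, summed over all $d$ coordinates, to be small. We show that for the random part of the error this requirement is too strong by a polynomial factor. Suppose that at each fixed input the trained model has sub-Gaussian fluctuations, of total squared size $\evar^2$, with arbitrary dependence across inputs and noise levels. We prove that they add only $\widetilde O(k\evar^2/d+\evar^4/d)$ to the squared Hellinger error of the DDPM, in place of $\evar^2$. If the errors are rotation invariant, the second term disappears, and a relative accuracy of about $k^{-1/2}$ per coordinate suffices in place of $d^{-1/2}$. The first term is unavoidable for every sampler, and without rotation invariance the second is unavoidable for the DDPM. No smoothness, manifold structure or knowledge of the support is assumed.
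\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model generates data by applying a learned denoiser many times \citep{ho}. Two resources determine whether it succeeds: the number of denoising steps, and the accuracy of the denoiser. Natural data such as images have many coordinates but appear to have few degrees of freedom \citep{pope}. One would therefore hope that the demands on both resources are set by the intrinsic dimension $k$ and not by the ambient dimension $d$.

For the number of steps, this hope has been realized. Building on \citet{liyan} and \citet{azangulov}, \citet{huang} proved that $N$ steps of the \emph{denoising diffusion probabilistic model (DDPM)} achieve
\begin{equation}\label{eq:old}
\KL(\text{target}\,\|\,\text{output})\le\widetilde O(k/N)+O(\escore^2),
\end{equation}
where $\escore^2$ is the mean squared score error, integrated over noise levels. \citet{potaptchik} concurrently obtained such a bound for manifolds. The first term has since been sharpened \citep{liang}, and more elaborate samplers now need only $\widetilde O(\sqrt k)$ queries \citep{settling}, which is optimal \citep{xun}.

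The second term has not adapted in the same way. It adds up the error in all $d$ coordinates. If the network predicts each coordinate of the noise with error $\gamma$, then $\escore^2=\widetilde\Theta(\gamma^2d)$. So \eqref{eq:old} and its refinements are vacuous unless $\gamma\ll d^{-1/2}$, even for one-dimensional data. Nothing better holds for an adversarial error, which can be the exact score of a different distribution. But part of the error of a trained model comes from initialization, stochastic optimization and finite data, and this part has no reason to point along the data. Does low dimensionality protect the sampler against it?

There are two obstacles. First, once $\escore\gg1$, the trajectory of the sampler is in general far from the true reverse process, so a direct comparison of path laws by Girsanov's theorem cannot help. Second, the errors do not average out. One frozen network is used at every step, and its earlier errors determine where it is evaluated later.

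\paragraph{Main contributions.}
We split the error into a bias and a random fluctuation, of squared sizes $\ebias^2$ and $\evar^2$. We assume only that the fluctuation is sub-Gaussian at each fixed input. Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:new}
\E\,\Hel^2(\text{target},\text{output})\le\widetilde O\Big(\frac kN+\frac kd\,\evar^2\Big)+O\Big(\frac{\evar^4}{d}+\ebias^2\Big).
\end{equation}
Here $\Hel$ is the Hellinger distance. The output law is that of a single trained model, and the expectation over training is taken outside the distance. In particular, the DDPM can be accurate while its excess score matching loss diverges polynomially in $d$. Theorem~\ref{thm:iso} removes the term $\evar^4/d$ for any error function of the given size whose values are rotated by one random orthogonal matrix. Theorem~\ref{thm:lower} shows that both new terms in \eqref{eq:new} are sharp. Up to logarithmic factors, the errors that can be tolerated are as follows.
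\begin{center}
\begin{tabular}{llll}
\toprule
Type of error & Total squared size & Size per coordinate & Reference\\
\midrule
arbitrary & $1$ & $d^{-1/2}$ & \citet{huang}\\
pointwise sub-Gaussian & $\min\{d/k,\sqrt d\}$ & $\min\{k^{-1/2},d^{-1/4}\}$ & Theorem~\ref{thm:main}\\
rotation invariant & $d/k$ & $k^{-1/2}$ & Theorem~\ref{thm:iso}\\
\bottomrule
\end{tabular}
\end{center}

The proof moves the errors from the output of the denoiser to its input. There they obey an energy inequality (Theorem~\ref{thm:energy}) that involves only the component of the error along a difference of two posterior means. Low dimensionality makes this component small, provided that the trajectory knows little about the error function. The noise that the DDPM injects guarantees the latter.

\paragraph{Prior work on score errors.}
The linear dependence on $\escore^2$ goes back to \citet{chen} and \citet{benton}, and worst-case lower bounds appear in \citet{giapitzakis} and \citet{settling}. \citet{arsenyan} show, under log-concavity-type conditions, that noise drawn afresh at each score evaluation has a mild effect. Such noise averages out over the steps, whereas the error of a fixed network need not. \citet{alieva} allow a non-vanishing relative error and show that the samples still approach the \emph{support} of the data. Our concern is the distribution on that support. For data on a linear subspace, the score splits into an on-support and an orthogonal part \citep{chensubspace}. We have no such splitting, and Theorem~\ref{thm:lower}(b) shows that even on a line the orthogonal errors can matter. Finally, \citet{cai} establish adaptivity under perturbations of the sampler's coefficients, rather than large errors in the score.

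\paragraph{Notation.}
We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if also $g\lesssim f$. A tilde on $O$ or $\Theta$ hides logarithmic factors. The Euclidean norm is $\|\cdot\|$, and $I(\cdot\,;\cdot)$ is mutual information. We set $\Hel^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$, so that $\TV\le\Hel$ and $\Hel^2\le\min\{\KL,2\TV\}$.

\section{Preliminaries}

\paragraph{Posterior means.}
Let $X\sim\pdata$ in $\R^d$ have support $\X$, and let $\E\|X\|^2\le M$ with $M\ge1$. We index noise levels by the signal-to-noise ratio $t$ and put $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. This is the reverse process of a diffusion model, up to rescaling. The law of $X$ given $Y_{[0,t]}$ is $w_{t,Y_t}$, where
\[
w_{t,y}(\dd x)=\exp\big(\langle y,x\rangle-\tfrac t2\|x\|^2-\psi_t(y)\big)\pdata(\dd x)
\]
and $\psi_t(y)$ normalizes. Its mean is $\mu_t(y)=\nabla\psi_t(y)$ and its covariance is $\Sigma_t(y)=\nabla^2\psi_t(y)$. The process $\mu_t(Y_t)$ is a martingale, and $\tr\Sigma_t(Y_t)$ is a supermartingale with mean $\mmse(t)$. The identity of \citet{guo} states that $\int_0^t\mmse(s)\,\dd s=2I(X;Y_t)$.

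\paragraph{The DDPM sampler.}
Fix times $0<t_0<\dots<t_N=T$ with steps $h_n=t_{n+1}-t_n$, and let $\widehat\mu_n$ be an estimate of $\mu_{t_n}$. The sampler is
\begin{equation}\label{eq:ddpm}
\hY_0\sim\N(0,t_0I_d),\qquad \hY_{n+1}=\hY_n+h_n\widehat\mu_n(\hY_n)+\sqrt{h_n}\,Z_n\quad(0\le n<N),
\end{equation}
with independent standard Gaussian vectors $Z_n$. This is the update of \citet{ho} after the substitution $t=\overline\alpha/(1-\overline\alpha)$, $y=\sqrt{\overline\alpha}\,x/(1-\overline\alpha)$; see \citet[Appendix~A]{huang}. By Tweedie's formula, the score error in \eqref{eq:old} is, up to constants,
\[
\escore^2=\sum_{n<N}h_n\,\E\|\widehat\mu_n(Y_{t_n})-\mu_{t_n}(Y_{t_n})\|^2 .
\]

As usual, the target is the smoothed law $q_\delta=\pdata*\N(0,\delta I_d)$, with $0<\delta\le1$. We run the sampler to a noise level below $\delta$ and then add the missing noise:
\begin{equation}\label{eq:output}
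\widehat X=\hY_N/T+\sqrt{\delta-1/T}\,Z_N .
\end{equation}
We write $\pout$ for the law of $\widehat X$ given the estimates $\widehat\mu_n$. The last step serves only to state the results in a strong metric (see Remark~\ref{rem:plain}).

\paragraph{Three standard facts.}
The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_QF\le\KL(Q\|P)+\log\E_Pe^F .
\end{equation}
The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:change}
\E_QF\le2\,\E_PF+2\,\Hel^2(P,Q)\qquad\text{if }0\le F\le1 .
\end{equation}
Finally, let $R_t=B_t+\int_0^tv_s\,\dd s$, where $v$ is square integrable and adapted to a filtration in which $B$ is a Brownian motion. The innovations theorem and Girsanov's theorem \citep[Chapter~7]{liptser} give
\begin{equation}\label{eq:girsanov}
\KL\big(\Law(R_{[0,t]})\,\big\|\,\Law(B_{[0,t]})\big)\le\frac12\int_0^t\E\big\|\E[v_s\mid R_{[0,s]}]\big\|^2\dd s\le\frac12\int_0^t\E\|v_s\|^2\dd s .
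\end{equation}

\section{Score errors as a shift of the denoiser's input}\label{sec:shift}

Let $\omega$ denote the randomness of training, independent of $X$, $B$ and the sampler's noise. Suppose for now that $\widehat\mu_n=\mu_{t_n}+e_n$, where $e_n(y)=e_n(y;\omega)$ is jointly measurable. Subtract the accumulated error from the iterates of \eqref{eq:ddpm}. The sequence $U_n=\hY_n-\sum_{j<n}h_je_j(\hY_j)$ obeys
\begin{equation}\label{eq:U}
U_{n+1}=U_n+h_n\,\mu_{t_n}\Big(U_n+\sum_{j<n}h_je_j(\hY_j)\Big)+\sqrt{h_n}\,Z_n .
\end{equation}
This is the DDPM with the exact denoiser, evaluated at a shifted point.

We apply the same shift to the true process. Let $J_n=[t_n+h_n/2,\,t_{n+1})$ and define recursively
\begin{equation}\label{eq:shift}
\wY_t=Y_t+V_t,\qquad V_t=\int_0^tv_s\,\dd s,\qquad v_t=\sum_{n<N}2e_n(\wY_{t_n})\,\one\{t\in J_n\}.
\end{equation}
Thus $V_{t_n}=\sum_{j<n}h_je_j(\wY_{t_j})$. The shift is held fixed on the first half of each step, which will let us pass from time integrals to grid points. Its effect on the posterior is measured by
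\[
\Delta_t=\mu_t(\wY_t)-\mu_t(Y_t)\qquad\text{and}\qquad D_t=\KL\big(w_{t,Y_t}\,\big\|\,w_{t,\wY_t}\big).
\]

\begin{theorem}[Energy inequality]\label{thm:energy}
If $\int_0^T\E\|v_t\|^2\dd t<\infty$, then $\int_0^T\E\|\Delta_t\|^2\dd t<\infty$, and for every $t\le T$,
\begin{equation}\label{eq:energy}
\E D_t+\frac12\int_0^t\E\|\Delta_s\|^2\dd s\le\int_0^t\E\langle\Delta_s,v_s\rangle\,\dd s .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:energy}. We make three comments.
\begin{itemize}
\item \emph{No regularity is needed.} The shift may carry the input far from the training distribution, and $\mu_t$ need not have a small Lipschitz constant.
\item \emph{Only one component of the error appears.} Applying Cauchy--Schwarz in \eqref{eq:energy} gives $\int\E\|\Delta\|^2\le4\int\E\|v\|^2$, a bound of the familiar ambient type. But $\Delta_s$ is a difference of two averages of data points, and a random vector is nearly orthogonal to it.
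\item \emph{Precedents.} On intervals where $v=0$, the computation is the known dissipation of relative entropy between a correct and a mismatched filter \citep{clark,verdu}. Comparing path laws through an auxiliary shifted process is also the idea behind \citet{altschuler}.
\end{itemize}

\section{Main results}

\subsection{Assumptions and key quantities}

\subsubsection{Low dimensionality of the target distribution}

\begin{assumption}\label{ass:dim}
The number $K$ satisfies $1+2I(X;Y_T)\le K$.
\end{assumption}

Mutual information has been used in this role by \citet{aghapour}. It is controlled by the usual notions of intrinsic dimension.
\begin{itemize}
\item \emph{Metric entropy.} Let $\Nc(r)$ be the number of balls of radius $r$ needed to cover $\X$. Conditioning on the ball that contains $X$ gives $I(X;Y_T)\le\log\Nc(r)+Tr^2/2$. Hence $K=2+2\log\Nc(T^{-1/2})$ is admissible. Under the assumptions of \citet{huang}, which cover manifolds, sets of bounded doubling dimension, sparse vectors and unions of these, this is $O(k\log k)$.
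\item \emph{Linear subspaces.} For any law on a $k$-dimensional subspace, bounded or not, the capacity of the Gaussian channel allows $K=1+k\log(1+TM/k)$.
\end{itemize}

\subsubsection{Discretization time points}

Fix $0<\kappa\le1/2$. We take $t_0=\kappa/M$ and $h_n=\kappa t_n$, and let $T=t_N$ be the first grid point with $T\ge(d+1)/\delta$. With
\[
L=\log(T/t_0)\asymp\log\frac{dM}{\kappa\delta},
\]
we have $1\le L\le\kappa N\le2L$.

\subsubsection{Score estimation errors}

\begin{assumption}\label{ass:error}
There are deterministic sets $\G_n\subseteq\R^d$, deterministic functions $b_n$, random functions $e_n(\cdot\,;\omega)$ and numbers $\tau_n>0$ such that, for each fixed $y\in\G_n$,
\[
\widehat\mu_n(y)=\mu_{t_n}(y)+b_n(y)+e_n(y)\qquad\text{and}\qquad
\E_\omega\,e^{\langle\lambda,e_n(y)\rangle}\le e^{\tau_n^2\|\lambda\|^2/2}\quad\text{for all }\lambda\in\R^d .
\]
\end{assumption}

Outside $\G_n$ the estimate is arbitrary, and we set $b_n=e_n=0$ there. Define
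\[
\ebias^2=\sum_{n<N}h_n\E\|b_n(Y_{t_n})\|^2+\P\big(Y_{t_n}\notin\G_n\text{ for some }n<N\big),\qquad
\rho=\sum_{n<N}h_n\tau_n^2,\qquad \evar^2=d\rho .
\]
If $\G_n=\R^d$ and each $e_n(y)$ has covariance $\tau_n^2I_d$, then $\E_\omega\escore^2=\ebias^2+\evar^2$. This is the usual bias--variance decomposition. The assumption says nothing about the joint law of the errors at two different inputs or noise levels. Here are some examples.
\begin{itemize}
\item \emph{A trained last layer.} Let $\widehat\mu_n(y)=W\phi_n(y)$ with fixed features $\phi_n$. Train $W$ by stochastic gradient descent on the squared loss, starting from a matrix $W_0$ with independent $\N(0,s^2)$ entries. The updates are affine. Given the training examples, the result is therefore $\overline W+W_0P$ for fixed matrices $\overline W$ and $P$. Then $e_n(y)=W_0P\phi_n(y)$, and $\tau_n=s\sup_{\G_n}\|P\phi_n\|$.
\item \emph{Stable training.} Suppose that $\omega$ is a standard Gaussian vector and $\omega\mapsto\widehat\mu_n(y;\omega)$ is $\tau_n$-Lipschitz. Gaussian concentration gives the assumption, with $b_n=\E_\omega\widehat\mu_n-\mu_{t_n}$.
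\item \emph{Ensembles.} Averaging $m$ independently trained models divides $\rho$ by $m$ and leaves the bias unchanged.
\end{itemize}

\subsection{Convergence guarantees for DDPM}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:dim} and~\ref{ass:error}, the sampler \eqref{eq:ddpm}--\eqref{eq:output} satisfies
\[
\E_\omega\,\Hel^2(q_\delta,\pout)\ \lesssim\ \kappa K+\ebias^2+\frac Kd\,\evar^2+\frac1d\,\evar^4 .
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The first two terms correspond to those in \eqref{eq:old}. The last two replace $\evar^2$. Choosing $\kappa=\varepsilon^2/K$ gives the following.

\begin{corollary}\label{cor:main}
Let $0<\varepsilon\le1/2$. With $N\asymp KL/\varepsilon^2$ steps, $\E_\omega\TV(q_\delta,\pout)\lesssim\varepsilon+\ebias$, provided that
\[
\evar^2\le\min\big\{\varepsilon^2d/K,\ \varepsilon\sqrt d\big\}.
\]
\end{corollary}

The bound \eqref{eq:old} would require $\evar^2\lesssim\varepsilon^2$. For example, take unbiased models with $\rho\asymp1$ and a fixed target accuracy. An ensemble of $O(K+\sqrt d)$ such models suffices, whereas \eqref{eq:old} asks for order $d$.

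\begin{remark}\label{rem:plain}
The results also apply to the plain iterate $\hY_N/T$. If $f$ is $1$-Lipschitz and $|f|\le1$, then
\[
\big|\E[f(\hY_N/T)\mid\omega]-\E f(X)\big|\le2\TV(q_\delta,\pout)+2\sqrt{\delta d}.
\]
\end{remark}

The next result removes the term $\evar^4/d$ when the errors have no preferred orientation. It uses the covering number of the support, through
\[
\Kc=2+2\log\Nc\big((dT)^{-1/2}\big)+\log(dN).
\]
The iterates may now leave the typical set of the training distribution even on average over $\omega$. We therefore measure errors on the tubes
\[
\mathcal T_n=\Big\{y:\ \mathrm{dist}(y/t_n,\X)\le4\sqrt{(d+\log N)/t_n}\Big\}.
\]

\begin{theorem}\label{thm:iso}
Let $d\ge2$ and $\Kc<\infty$, and let $O$ be a uniformly random orthogonal matrix. Suppose that
\[
\widehat\mu_n=\mu_{t_n}+b_n+Og_n\qquad\text{on }\mathcal T_n,
\]
where $b_n$ and $g_n$ are arbitrary deterministic measurable functions. Put $\ebias^2=\sum_nh_n\sup_{\mathcal T_n}\|b_n\|^2$ and $\evar^2=\sum_nh_n\sup_{\mathcal T_n}\|g_n\|^2$. Then
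\[
\E_O\,\Hel^2(q_\delta,\pout)\ \lesssim\ \kappa\Kc+\ebias^2+\frac{\Kc\sqrt L}{d}\,\evar^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iso}. The functions $g_n$ may be designed with full knowledge of the data and the sampler. By conditioning, the theorem extends to any random error whose law is unchanged when all of its values are rotated together. The trained last layer above is of this kind.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
In both parts below, the target is a Gaussian law on a $k$-dimensional subspace with $\E\|X\|^2\lesssim k$, and Assumption~\ref{ass:error} holds with $\ebias=0$ and $\evar^2\le d\rho$.
\begin{enumerate}
\item[(a)] Let $1\le k\le d$ and $0<\rho\le1$. There is a family of such targets and estimates, with rotation invariant errors, on which every sampler has worst-case error
\[
\E_\omega\TV(q_\delta,\pout)\gtrsim\min\{1,\sqrt{k\rho}\},
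\]
even with unlimited access to the estimates.
\item[(b)] Let $d\ge2$ and $0<\rho\le c/\sqrt d$, where $c>0$ is a universal constant. For every $\kappa$ there is an instance with $k=1$ on which the sampler \eqref{eq:ddpm}--\eqref{eq:output} has $\E_\omega\TV(q_\delta,\pout)\gtrsim\rho\sqrt d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The squares of these bounds are $k\rho$ and $d\rho^2$. They match the last two terms of Theorem~\ref{thm:main}, the first up to a logarithm and the second up to a constant. The bias cannot be discounted. Two unit-variance Gaussians on a line whose means differ by $\varepsilon\le1$ are at distance of order $\varepsilon$, both in score and in total variation.

\section{Main analysis (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

We may assume $\rho\le1/8$, since otherwise the bound is trivial. We use the shifted process \eqref{eq:shift} and the following notation.
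\begin{itemize}
\item $\mathbf Y=(Y_{t_n})_{n\le N}$ and $\widetilde{\mathbf Y}=(\wY_{t_n})_{n\le N}$ are the two processes on the grid.
\item $R_t=\wY_t-tX=B_t+V_t$ is the total noise in the shifted process.
\item $\sigma_t=\sum_n2\tau_n\one\{t\in J_n\}$, so that $\int_0^T\sigma_t^2\,\dd t=2\rho$.
\end{itemize}

\paragraph{Step 1: Reducing to the shifted process.}
Let $\B$ be the set of sequences $\mathbf y=(y_n)$ with $h_n\tr\Sigma_{t_n}(y_n)>1$ for some $n<N$. Define the deterministic function
\[
F(\mathbf y)=\min\Big\{1,\ \sum_{n<N}h_n\|b_n(y_n)\|^2+\one\{y_n\notin\G_n\text{ for some }n<N\}+\one\{\mathbf y\in\B\}\Big\}.
\]
The following lemma, proved in Appendix~\ref{app:reduction}, does not use the sub-Gaussian condition.

\begin{lemma}\label{lem:reduction}
Let Assumption~\ref{ass:dim} hold. Suppose that $\widehat\mu_n=\mu_{t_n}+b_n+e_n$ on $\G_n$, with $b_n$ and $\G_n$ deterministic, and that $\int_0^T\E\|v_t\|^2\dd t<\infty$. Then $\P(\mathbf Y\in\B)\le4\kappa K$, and
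\[
\E_\omega\Hel^2(q_\delta,\pout)\lesssim\kappa K+\int_0^T\E\|\Delta_t\|^2\dd t+\E F(\widetilde{\mathbf Y})+\frac1d\int_0^T\E\|v_t\|^2\dd t .
\]
\end{lemma}

\paragraph{Step 2: Bounding what the trajectory reveals about the errors.}
Assumption~\ref{ass:error} concerns fixed inputs, but $\wY_{t_n}$ depends on $\omega$. As in adaptive data analysis \citep{russo,xu}, we pay for this dependence with the mutual information
\[
\mathcal I_t=I\big(\omega;\,X,\wY_{[0,t]}\big).
\]
Since $\omega$ is independent of $X$, we have $\mathcal I_t=I(\omega;R_{[0,t]}\mid X)$. This is at most the expected KL divergence of $\Law(R_{[0,t]}\mid\omega,X)$ from Wiener measure. So \eqref{eq:girsanov} gives
\begin{equation}\label{eq:info1}
\mathcal I_t\le\frac12\int_0^t\E\|v_s\|^2\dd s .
\end{equation}
For a fixed $y$ and an independent $G\sim\N(0,I_d)$,
\[
\E\,e^{\|e_n(y)\|^2/(4\tau_n^2)}=\E\,e^{\langle G,e_n(y)\rangle/(\sqrt2\tau_n)}\le\E\,e^{\|G\|^2/4}\le e^{d/2}.
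\]
Apply \eqref{eq:dv} to the joint law of $(\omega,\wY_{t_n})$ and the product of its marginals. This yields
\begin{equation}\label{eq:info2}
\E\|v_t\|^2\le4\sigma_t^2\big(\mathcal I_{t_n}+d/2\big),\qquad t\in J_n .
\end{equation}
Starting from $\mathcal I_{t_0}=0$, induction on $n$ in \eqref{eq:info1} and \eqref{eq:info2} shows that $\mathcal I_T<\infty$. The same two bounds give $\mathcal I_T\le4\rho(\mathcal I_T+d/2)$. Since $\rho\le1/8$,
\begin{equation}\label{eq:info}
\mathcal I_T\le4d\rho\qquad\text{and}\qquad\int_0^T\E\|v_t\|^2\dd t\le8d\rho .
\end{equation}

Next let $\bar v_t=\E[v_t\mid X,\wY_{[0,t]}]$, for $t\in J_n$. Apply \eqref{eq:dv} to the conditional and the prior law of $\omega$, with the function $\omega\mapsto\langle\bar v_t,2e_n(\wY_{t_n};\omega)\rangle/\sigma_t^2$. It shows that $\|\bar v_t\|^2/(2\sigma_t^2)$ is at most the KL divergence between these two laws. Hence $\E\|\bar v_t\|^2\le2\sigma_t^2\mathcal I_T$. The first inequality in \eqref{eq:girsanov}, applied conditionally on $X$, now gives
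\[
\KL\big(\Law(\widetilde{\mathbf Y})\,\|\,\Law(\mathbf Y)\big)\le2\rho\,\mathcal I_T\le8d\rho^2 .
\]
Here the law of $\widetilde{\mathbf Y}$ is averaged over $\omega$. That is enough for $F$, which does not depend on $\omega$. By \eqref{eq:change} and Lemma~\ref{lem:reduction},
\begin{equation}\label{eq:F}
\E F(\widetilde{\mathbf Y})\le2\ebias^2+8\kappa K+16d\rho^2 .
\end{equation}

\paragraph{Step 3: Bounding the correlation between the errors and the data.}
This is the step in which $K$ replaces $d$. We approximate the posterior mean by an average of posterior samples, as in Maurey's empirical method \citep{pisier}, and then change measure.

\begin{lemma}\label{lem:replica}
For almost every $t$ with $\sigma_t>0$ and every integer $m\ge1$,
\[
\E\langle\Delta_t,v_t\rangle\le\frac14\E\|\Delta_t\|^2+\frac{\mmse(t)}{4m}+2\sigma_t^2\big(\mathcal I_T+m\,\E D_t\big).
\]
\end{lemma}

\begin{proof}
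By Theorem~\ref{thm:energy} and \eqref{eq:info}, $\E\|\Delta_t\|^2$ is finite for almost every $t$. Fix such a $t\in J_n$, and consider two laws of $(\omega,\wY_{[0,t]},x_1,\dots,x_m)$.
\begin{itemize}
\item Under $Q$, the pair $(\omega,\wY_{[0,t]})$ has its actual law. It determines $Y_t$, and given this pair the $x_i$ are independent draws from $w_{t,Y_t}$.
\item Under $P$, the variables $\omega$ and $\wY_{[0,t]}$ have their actual marginals but are independent, and the $x_i$ are independent draws from $w_{t,\wY_t}$.
\end{itemize}
The chain rule gives $\KL(Q\|P)\le\mathcal I_T+m\,\E D_t$. Put
\[
a=\mu_t(\wY_t)-\frac1m\sum_{i=1}^mx_i,\qquad
\Psi=\frac1{2\sigma_t^2}\Big(\big\langle a,2e_n(\wY_{t_n};\omega)\big\rangle-\frac14\|a\|^2\Big).
\]
Under $P$, the variable $\omega$ is independent of $(a,\wY_{t_n})$. The sub-Gaussian bound therefore gives
\[
\E_Pe^\Psi\le\E_P\exp\Big(\frac{\|a\|^2}{8\sigma_t^2}-\frac{\|a\|^2}{8\sigma_t^2}\Big)=1 .
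\]
Under $Q$, the vector $a$ has conditional mean $\Delta_t$ and conditional covariance $\Sigma_t(Y_t)/m$. Hence
\[
2\sigma_t^2\,\E_Q\Psi=\E\langle\Delta_t,v_t\rangle-\frac14\E\|\Delta_t\|^2-\frac{\mmse(t)}{4m}.
\]
The claim follows from \eqref{eq:dv}.
\end{proof}

Each posterior sample costs $\E D_t$, which is exactly the other quantity that the energy inequality controls. To balance the costs, take $m=m_t=\lfloor\mmse(t)/(K\sigma_t^2)\rfloor+1$. Then
\[
\frac{\mmse(t)}{m_t}\le K\sigma_t^2,\qquad
2\sigma_t^2m_t\le\lambda_t:=2\sigma_t^2+\frac{2\,\mmse(t)}K,\qquad
\int_0^T\lambda_t\,\dd t\le4\rho+2\le3,
\]
where the last bound uses Assumption~\ref{ass:dim}. Let $\phi(t)=\E D_t+\frac14\int_0^t\E\|\Delta_s\|^2\dd s$, which is bounded by Theorem~\ref{thm:energy}. Recall that $v_t=0$ when $\sigma_t=0$. Theorem~\ref{thm:energy} and Lemma~\ref{lem:replica} give
\[
\phi(t)\le2\rho\Big(\frac K4+2\mathcal I_T\Big)+\int_0^t\lambda_s\phi(s)\,\dd s .
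\]
By Gr\"onwall's inequality and \eqref{eq:info},
\begin{equation}\label{eq:Delta}
\int_0^T\E\|\Delta_t\|^2\dd t\le4\phi(T)\lesssim K\rho+d\rho^2 .
\end{equation}

\paragraph{Step 4: Combining the bounds.}
Insert \eqref{eq:info}, \eqref{eq:F} and \eqref{eq:Delta} into Lemma~\ref{lem:reduction}. We obtain
\[
\E_\omega\Hel^2(q_\delta,\pout)\lesssim\kappa K+\ebias^2+K\rho+d\rho^2 .
\]
Since $\rho=\evar^2/d$, this proves Theorem~\ref{thm:main}. \qed

\section{Discussion}

Low dimensionality reduces the accuracy that the DDPM needs from its denoiser, as well as the number of steps. Random errors are discounted by a factor of about $k/d$, up to a second-order term that comes from the feedback between the errors and the trajectory. Two models with the same score matching loss can therefore produce samples of very different quality.

Our guarantees have limits. The bias is not discounted, and we have not verified Assumption~\ref{ass:error}, with useful constants, for deep networks trained end to end. Our discretization term has the order of the one in \eqref{eq:old}, and it is open whether the same tolerance is compatible with the faster rates of \citet{liang} and \citet{settling}. We also do not know whether some other sampler avoids the term $\evar^4/d$. Finally, Step~2 relies on the injected noise to hide the error function from the trajectory. Deterministic samplers have no such protection, and their response to large random errors remains to be determined.

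\appendix

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

All terms vanish for $t\le t_0$. Let $\mathcal F_t=\sigma(\omega,Y_{[0,t]})$, and abbreviate $\mu=\mu_t(Y_t)$ and $\widetilde\mu=\mu_t(\wY_t)$. By the innovations theorem, $\dd Y_t=\mu\,\dd t+\dd W_t$ for an $(\mathcal F_t)$-Brownian motion $W$. The function $\psi$ is smooth for $t>0$ and satisfies $\partial_t\psi+\frac12\tr\nabla^2\psi=-\frac12\|\nabla\psi\|^2$. It\^o's formula gives
\begin{align*}
\dd\psi_t(Y_t)&=\tfrac12\|\mu\|^2\dd t+\langle\mu,\dd W_t\rangle,\\
\dd\psi_t(\wY_t)&=\big(\langle\widetilde\mu,\mu+v_t\rangle-\tfrac12\|\widetilde\mu\|^2\big)\dd t+\langle\widetilde\mu,\dd W_t\rangle .
\end{align*}
Subtracting,
\begin{equation}\label{eq:ito}
\dd\big[\psi_t(\wY_t)-\psi_t(Y_t)\big]=\big(\langle\widetilde\mu,v_t\rangle-\tfrac12\|\Delta_t\|^2\big)\dd t+\langle\Delta_t,\dd W_t\rangle .
\end{equation}
By the definition of $w_{t,y}$, we have $D_t=\psi_t(\wY_t)-\psi_t(Y_t)-\langle\mu,V_t\rangle$. Since $\mu$ is a martingale and $V$ is continuous with finite variation,
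\[
D_t+\frac12\int_0^t\|\Delta_s\|^2\dd s-\int_0^t\langle\Delta_s,v_s\rangle\,\dd s
\]
is a local martingale. Take expectations along a localizing sequence. The bounds $D\ge0$ and $\langle\Delta,v\rangle\le\frac14\|\Delta\|^2+\|v\|^2$ give $\int_0^T\E\|\Delta_s\|^2\dd s\le4\int_0^T\E\|v_s\|^2\dd s$. Dominated convergence for the integrals and Fatou's lemma for $D$ then give \eqref{eq:energy}. \qed

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

We first record a truncated form of the chain rule.

\begin{lemma}\label{lem:chains}
Let $P$ and $P'$ be laws of sequences with the same initial law. Suppose that, given the past, the $n$-th increments are Gaussian with covariance $h_nI_d$, and that their means differ by $h_na_n$. Let $S=\sum_nh_n\|a_n\|^2$. Then $\Hel^2(P,P')\lesssim\E_P\min\{1,S\}$.
\end{lemma}

\begin{proof}
Let $P''$ use the transition of $P'$ at step $n$ if $\sum_{j\le n}h_j\|a_j\|^2\le1$, and the transition of $P$ otherwise. Then $\Hel^2(P,P'')\le\KL(P\|P'')\le\frac12\E_P\min\{1,S\}$. The laws $P''$ and $P'$ agree on $\{S\le1\}$. So by \eqref{eq:change},
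\[
\Hel^2(P'',P')\le2P''(S>1)\le4P(S>1)+4\Hel^2(P,P'').
\]
The triangle inequality finishes the proof.
\end{proof}

\paragraph{(i) The sampler with exact scores.}
Let $P=\Law(\mathbf Y)$, and let $P^0$ be the law of \eqref{eq:ddpm} with $\widehat\mu_n=\mu_{t_n}$. We argue as in \citet{huang} and \citet{aghapour}. By the martingale property, $\E\|\mu_t(Y_t)-\mu_{t_n}(Y_{t_n})\|^2=\mmse(t_n)-\mmse(t)$ for $t\ge t_n$. Girsanov's theorem then gives
\[
\KL(P\|P^0)\le\frac{t_0M}2+\frac12\Big(\sum_{n<N}h_n\mmse(t_n)-\int_{t_0}^T\mmse(t)\,\dd t\Big).
\]
The function $\mmse$ is non-increasing, $h_0=\kappa t_0$, and $h_n=(1+\kappa)h_{n-1}$. So the sum is at most $\kappa\int_0^{t_0}\mmse+(1+\kappa)\int_{t_0}^T\mmse$. It follows that $\Hel^2(P,P^0)\le\kappa K$.

\paragraph{(ii) The set $\B$.}
If $t_n\in[2^j,2^{j+1})$, then $h_n<2^{j+1}\kappa$. The maximal inequality for the supermartingale $\tr\Sigma_t(Y_t)$ shows that $h_n\tr\Sigma_{t_n}(Y_{t_n})>1$ for some such $n$ with probability at most
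\[
2^{j+1}\kappa\,\mmse(2^j)\le4\kappa\int_{2^{j-1}}^{2^j}\mmse(t)\,\dd t .
\]
Summing over the integers $j$ with $2^j\le T$ gives $\P(\mathbf Y\in\B)\le4\kappa K$.

\paragraph{(iii) From integrals to grid points.}
Let $S=\sum_{n<N}h_n\|\Delta_{t_n}\|^2$. We claim that
\begin{equation}\label{eq:grid}
\E\min\{1,S\}\le9\int_0^T\E\|\Delta_t\|^2\dd t+\P(\mathbf Y\in\B)+\P(\widetilde{\mathbf Y}\in\B).
\end{equation}
Condition on $\mathcal F_{t_n}$ and put $s=h_n/2$. Let $\Pi$ and $\widetilde\Pi$ be the laws of $sx+\sqrt s\,G$, where $G$ is standard Gaussian and $x$ is drawn from $w_{t_n,Y_{t_n}}$ and $w_{t_n,\wY_{t_n}}$, respectively. Then $\Pi$ is the conditional law of $Y_{t_n+s}-Y_{t_n}$. Its density with respect to $\N(0,sI_d)$ at $z$ is $\exp(\psi_{t_n+s}(Y_{t_n}+z)-\psi_{t_n}(Y_{t_n}))$, and likewise for $\widetilde\Pi$. Since $v=0$ on $[t_n,t_n+s)$, equation \eqref{eq:ito} gives
\[
\KL(\Pi\|\widetilde\Pi)=\frac12\,\E\Big[\int_{t_n}^{t_n+s}\|\Delta_t\|^2\dd t\ \Big|\ \mathcal F_{t_n}\Big].
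\]
Project both laws on the direction of $\Delta_{t_n}$. The projected means differ by $\eta=s\|\Delta_{t_n}\|$. If $h_n\tr\Sigma_{t_n}\le1$ at both $Y_{t_n}$ and $\wY_{t_n}$, then both projected variances are at most $2s$. Let $\xi$ be the projection, centered at the midpoint of the two means. By Cauchy--Schwarz,
\[
\eta^2=\Big(\int\xi\,\dd(\Pi-\widetilde\Pi)\Big)^2\le2\Hel^2(\Pi,\widetilde\Pi)\int\xi^2\,\dd(\Pi+\widetilde\Pi)\le\Hel^2(\Pi,\widetilde\Pi)\,(8s+\eta^2).
\]
Rearranging gives $\min\{1,h_n\|\Delta_{t_n}\|^2\}\le17\,\KL(\Pi\|\widetilde\Pi)$. Summing over $n$ proves \eqref{eq:grid}.

\paragraph{(iv) The sampler without bias.}
Fix $\omega$, and let $\mathbf Y^\circ$ be the sequence \eqref{eq:ddpm} run with $\mu_{t_n}+e_n$ in place of $\widehat\mu_n$. Define a map $\Phi:\mathbf u\mapsto\mathbf y$ recursively by $y_n=u_n+\sum_{j<n}h_je_j(y_j)$. Then $\widetilde{\mathbf Y}=\Phi(\mathbf Y)$ and $\mathbf Y^\circ=\Phi(\mathbf U)$, where $\mathbf U$ is the sequence \eqref{eq:U}. Let $P^\omega$ be the law of $\mathbf U$.

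The drifts of $P^\omega$ and $P^0$ differ by $\mu_{t_n}(\Phi(\mathbf u)_n)-\mu_{t_n}(u_n)$, which equals $\Delta_{t_n}$ at $\mathbf u=\mathbf Y$. Apply Lemma~\ref{lem:chains}, and then use \eqref{eq:change} to pass from $P^0$ to $P$. This gives
\[
\Hel^2(P^0,P^\omega)\lesssim\E[\min\{1,S\}\mid\omega]+\Hel^2(P,P^0).
\]
The map $\Phi$ cannot increase Hellinger distance. So (i), (ii) and (iii) imply
\begin{equation}\label{eq:ideal}
\E_\omega\Hel^2\big(\Law(\widetilde{\mathbf Y}\mid\omega),\Law(\mathbf Y^\circ\mid\omega)\big)\lesssim
\mathcal E:=\kappa K+\int_0^T\E\|\Delta_t\|^2\dd t+\E F(\widetilde{\mathbf Y}).
\end{equation}

\paragraph{(v) Restoring the bias.}
On the sets $\G_n$, the drifts of $\mathbf Y^\circ$ and of the actual sequence $\widehat{\mathbf Y}$ differ by $b_n$. Lemma~\ref{lem:chains}, followed by \eqref{eq:change} and \eqref{eq:ideal}, gives
\begin{equation}\label{eq:actual}
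\E_\omega\Hel^2\big(\Law(\mathbf Y^\circ\mid\omega),\Law(\widehat{\mathbf Y}\mid\omega)\big)\lesssim\E F(\mathbf Y^\circ)\lesssim\mathcal E .
\end{equation}

\paragraph{(vi) The output.}
Let $\widetilde p$ be the law of $\wY_T/T+\sqrt{\delta-1/T}\,Z_N$ given $\omega$. By \eqref{eq:ideal} and \eqref{eq:actual}, $\E_\omega\Hel^2(\widetilde p,\pout)\lesssim\mathcal E$. With $Y_T$ in place of $\wY_T$, the law would be exactly $q_\delta$. We have $\|V_T\|^2\le T\int_0^T\|v_t\|^2\dd t$ and $T\delta-1\ge d$. Joint convexity of the KL divergence therefore gives
\[
\E_\omega\KL(q_\delta\|\widetilde p)\le\frac{\E\|V_T\|^2}{2T(T\delta-1)}\le\frac1{2d}\int_0^T\E\|v_t\|^2\dd t .
\]
The triangle inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

We use the notation of Section~\ref{sec:analysis} with $\omega=O$, $\G_n=\mathcal T_n$, $K=\Kc$ and $e_n=Og_n$. We set $b_n=g_n=0$ outside $\mathcal T_n$, and put $\tau_n=\sup\|g_n\|/\sqrt d$. Then $\evar^2=d\rho$ and $\|v_t\|\le\sqrt d\,\sigma_t$. We may assume $\rho\le1/32$, since otherwise the bound is trivial. By enlarging the $\tau_n$ slightly if necessary, we may also assume $\rho>0$. Let $q=\lceil K\rceil$.

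\paragraph{Step 1: Integrating by parts on the orthogonal group.}
Let $\mathcal H_t=\sigma(X,R_{[0,t]})$, and define the matrix martingale
\[
A_t=\int_0^t\big(v_s\,\dd B_s^\top-\dd B_s\,v_s^\top\big).
\]
Let $u$ be an $\mathcal H_t$-measurable unit vector, and put $\xi=\langle v_t,u\rangle$. We claim that for every polynomial $\varphi$,
\begin{equation}\label{eq:stein}
(d-1)\,\E[\xi\varphi(\xi)\mid\mathcal H_t]=\E\big[\varphi'(\xi)(\|v_t\|^2-\xi^2)+\varphi(\xi)\langle v_t,A_tu\rangle\ \big|\ \mathcal H_t\big].
\end{equation}

Write $v_s=O\gamma_s$, where $\gamma_s$ is bounded and $\mathcal H_s$-measurable. By Girsanov's theorem and Bayes' rule, the conditional density of $O$ given $\mathcal H_t$, with respect to Haar measure, is proportional to $\exp\int_0^t\langle O\gamma_s,\dd R_s\rangle$. The quadratic term drops out because it does not depend on $O$. For a skew-symmetric matrix $\Omega$, let $\partial_\Omega f(O)$ be the derivative of $f(e^{\epsilon\Omega}O)$ at $\epsilon=0$. Invariance of Haar measure gives
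\[
\E\Big[\partial_\Omega f+f\int_0^t\langle\Omega v_s,\dd B_s\rangle\ \Big|\ \mathcal H_t\Big]=0 .
\]
Here $\dd R_s$ has been replaced by $\dd B_s$, because $\langle\Omega v_s,v_s\rangle=0$. Take $\Omega=uz^\top-zu^\top$ and $f=\varphi(\xi)\langle z,v_t\rangle$, and sum over $z$ in an orthonormal basis. The first terms add up to $\varphi'(\xi)(\|v_t\|^2-\xi^2)-(d-1)\xi\varphi(\xi)$. The second terms add up to $\varphi(\xi)\langle v_t,A_tu\rangle$. This proves \eqref{eq:stein}.

\paragraph{Step 2: Bounding moments in a fixed direction.}
Let the unit vector $u$ depend on $X$ only. Put $\xi_t=\langle v_t,u\rangle$ and
\[
\alpha=\sup_{t:\,\sigma_t>0}\|\xi_t\|_{L^{2q}}/\sigma_t\le\sqrt d .
\]
We have $\dd(A_tu)=\Gamma_t\,\dd B_t$ with $\Gamma_t=v_tu^\top-\xi_tI_d$. Moreover $\|\Gamma_t\|_{\mathrm F}^2=\|v_t\|^2+(d-2)\xi_t^2$ and $\|\Gamma_t\|_{\mathrm{op}}\le2\|v_t\|$. It\^o's formula for $\|A_tu\|^{2q}$ and H\"older's inequality give
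\[
\|A_tu\|_{L^{2q}}^2\le\int_0^t\big\|\,\|\Gamma_s\|_{\mathrm F}^2+2(q-1)\|\Gamma_s\|_{\mathrm{op}}^2\big\|_{L^q}\,\dd s\le2d\rho\,(\alpha^2+8q).
\]
Now use \eqref{eq:stein} with $\varphi(\xi)=\xi^{2q-1}$. H\"older's inequality yields
\[
(d-1)\|\xi_t\|_{L^{2q}}^2\le2qd\sigma_t^2+\sqrt d\,\sigma_t\|\xi_t\|_{L^{2q}}\|A_tu\|_{L^{2q}} .
\]
Since $d\le2(d-1)$ and $2\rho\le1/16$,
\[
\alpha^2\le4q+\tfrac12\alpha\sqrt{\alpha^2+8q}\le6q+\alpha^2/2 .
\]
Hence $\alpha^2\le12q$. Using also $\int_0^t\sigma_s\,\dd s\le\sqrt{2\rho t}$, we conclude that
\begin{equation}\label{eq:moments}
\|A_tu\|_{L^{2q}}\lesssim\sqrt{qd\rho}\qquad\text{and}\qquad\|\langle R_t,u\rangle\|_{L^{2q}}\lesssim\sqrt{qt}.
\end{equation}

\paragraph{Step 3: Localizing the shifted posterior.}
We adapt the covering argument of \citet{liyan} and \citet{huang} to the shifted input. Fix $t\le T$ and let $r=(dT)^{-1/2}$. Partition $\X$ into $\Nc(r)$ cells, each inside a ball of radius $r$ with center $c_i$. Consider the random seminorm
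\[
\Xi(z)=\frac{|\langle R_t,z\rangle|}{\sqrt t}+\frac{\|A_tz\|}{\sqrt{d\rho}} .
\]
Let $\Xi_*$ be its maximum over the $d$ coordinate vectors and the unit vectors in the directions $c_i-X$. There are at most $e^q$ of these, so \eqref{eq:moments} gives $\|\Xi_*\|_{L^{2q}}\lesssim\sqrt q$.

Put $s(x)=\sqrt t\,\|x-X\|$. For $x$ in the $i$-th cell, write $x-X=(c_i-X)+(x-c_i)$. The $\ell_1$ norm of $x-c_i$ is at most $\sqrt d\,r\le t^{-1/2}$. Hence
\begin{equation}\label{eq:uniform}
\sqrt t\,\Xi(x-X)\le\Xi_*\,(s(x)+2)\qquad\text{for all }x\in\X .
\end{equation}

The posterior $\widetilde w=w_{t,\wY_t}$ has density $e^{f(x)}/Z$ with respect to $\pdata$, where $f(x)=\langle R_t,x-X\rangle-s(x)^2/2$. Let $e^{-\ell}$ be the mass of the cell that contains $X$. On that cell $s\le2$, so $\log Z\ge-\ell-4\Xi_*-2$ by \eqref{eq:uniform}. On the other hand, $\KL(\widetilde w\|\pdata)\ge0$ and \eqref{eq:uniform} give
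\[
\log Z\le\int f\,\dd\widetilde w\le\Xi_*^2+2\Xi_*-\frac14\int s^2\,\dd\widetilde w .
\]
Thus $\int s^2\,\dd\widetilde w\le4(\Xi_*^2+6\Xi_*+\ell+2)$. Since $\E e^\ell\le\Nc(r)\le e^q$, we have $\|\ell\|_{L^q}\lesssim q$. Therefore
\begin{equation}\label{eq:spread}
\Big\|\int s^2\,\dd\widetilde w\Big\|_{L^q}\le C_1q
\end{equation}
for a universal constant $C_1$.

\paragraph{Step 4: Applying the energy inequality.}
Let $a=\mu_t(\wY_t)-X$. This vector is bounded and $\mathcal H_t$-measurable. Since $v_t$ is $\mathcal F_t$-measurable and $\E[X\mid\mathcal F_t]=\mu_t(Y_t)$, we have $\E\langle\Delta_t,v_t\rangle=\E\langle a,v_t\rangle$. Use \eqref{eq:stein} with $\varphi=1$ and $u$ in the direction of $a$, and then \eqref{eq:uniform} and \eqref{eq:spread}. We get
\[
\E\langle\Delta_t,v_t\rangle=\frac{\E\langle v_t,A_ta\rangle}{d-1}\le\frac{2\sigma_t\sqrt\rho}{\sqrt t}\,\E\Big[\Xi_*\int(s+2)\,\dd\widetilde w\Big]\lesssim\frac{q\,\sigma_t\sqrt\rho}{\sqrt t}.
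\]
By Cauchy--Schwarz, $\int_{t_0}^T\sigma_tt^{-1/2}\dd t\le\sqrt{2\rho L}$. Theorem~\ref{thm:energy} now gives $\int_0^T\E\|\Delta_t\|^2\dd t\lesssim K\rho\sqrt L$.

It remains to bound $\E F(\widetilde{\mathbf Y})$. We may assume $eC_1\kappa q\le1$, since otherwise the theorem is trivial. We have $t\tr\Sigma_t(\wY_t)\le\int s^2\dd\widetilde w$ and $N\le e^q$. So \eqref{eq:spread} and Markov's inequality give
\[
\P(\widetilde{\mathbf Y}\in\B)\le N(C_1\kappa q)^q\le eC_1\kappa q .
\]
Next, $\|V_t\|\le\sqrt{2\rho td}\le\sqrt{td}$. Hence $\wY_{t_n}\notin\mathcal T_n$ forces $\|B_{t_n}\|>3\sqrt{t_n(d+\log N)}$. By Gaussian concentration, this happens for some $n$ with probability at most $Ne^{-2(d+\log N)}\le1/N\le\kappa$. It follows that $\E F(\widetilde{\mathbf Y})\lesssim\ebias^2+\kappa K$. Finally, $\int_0^T\|v_t\|^2\dd t\le2d\rho$, and Lemma~\ref{lem:reduction} completes the proof. \qed

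\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).}
Let $\Pi$ be the orthogonal projection on a $k$-dimensional subspace. For $\theta$ in that subspace, take $\pdata=\N(\theta,\Pi)$, and write $q^\theta_\delta$ for its smoothed version. With $\tau^2=\rho/2$ and $\zeta\sim\N(0,\tau^2I_d)$, the true and estimated denoisers are
\[
\mu_t(y)=\frac{\theta+\Pi y}{1+t},\qquad\widehat\mu_n(y)=\frac{\theta+\zeta+\Pi y}{1+t_n}.
\]
The error is rotation invariant, and $\tau_n=\tau/(1+t_n)$. Since $1+t_{n+1}\le2(1+t_n)$, telescoping gives $\sum_nh_n\tau_n^2\le2\tau^2=\rho$.

The output law of any sampler depends on the instance only through $\theta+\zeta$. Draw $\theta\sim\N(0,\tau^2\Pi)$, and let $\theta'$ be an independent draw from its conditional law given $\theta+\zeta$. Then $\theta-\theta'\sim\N(0,\tau^2\Pi)$. By the triangle inequality,
\[
2\,\E\,\TV(q_\delta^\theta,\pout)\ge\E\,\TV(q_\delta^\theta,q_\delta^{\theta'})\gtrsim\E\min\{1,\|\theta-\theta'\|\}\gtrsim\min\{1,\sqrt{k\rho}\}.
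\]
The event $\|\theta\|^2>Ck$ has probability at most $\rho/C$, which is negligible in this bound when $C$ is a large constant. So the bound holds for some fixed $\theta$ with $\|\theta\|^2\le Ck$.

\paragraph{Part (b).}
Let $u$ be a unit vector and $\pdata=\N(0,uu^\top)$, so that $\mu_t(y)=\langle u,y\rangle u/(1+t)$. Write $y^\perp$ for the component of $y$ orthogonal to $u$. With $\tau^2=\rho/4$ and $\zeta\sim\N(0,I_d-uu^\top)$, set
\[
e_n(y)=\begin{cases}
\tau\zeta,& t_n\in[1/2,1),\\[2pt]
\tau\big\langle\zeta,\,y^\perp/\|y^\perp\|\big\rangle\,u,& t_n\in[1,2)\text{ and }y^\perp\ne0,\\[2pt]
0,&\text{otherwise.}
\end{cases}
\]
At each fixed $y$, this is a centered Gaussian vector with covariance at most $\tau^2I_d$. We have $t_0\le\kappa\le1/2$ and $T\ge3$. So the steps with $t_n\in[1/2,1)$ have total length in $[1/4,1]$, and those with $t_n\in[1,2)$ have total length in $[1/2,2]$. Thus Assumption~\ref{ass:error} holds with $\evar^2\le d\rho$.

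The first group of steps writes $\zeta$ into the iterate, and the second group reads it. Indeed, for $t_n\in[1,2)$ we have $\hY_n^\perp=a\zeta+\sqrt{t_n}\,G_n$. Here $a\asymp\tau$, and $G_n$ is a standard Gaussian vector in $u^\perp$ that is independent of $\zeta$. Regressing $\zeta$ on $\hY_n^\perp$ gives
\[
\xi_n:=\Big\langle\zeta,\frac{\hY_n^\perp}{\|\hY_n^\perp\|}\Big\rangle\ \overset{\mathrm d}=\ \frac{a\,\chi_{d-1}+\sqrt{t_n}\,g}{\sqrt{a^2+t_n}},
\]
where $\chi_{d-1}$ is a chi variable and $g\sim\N(0,1)$ is independent of it. Hence $\E\xi_n\asymp\tau\sqrt d$ and $\|\xi_n\|_{L^3}\lesssim\tau\sqrt d+1$.

Along $u$, the recursion \eqref{eq:ddpm} reads
\[
\frac{\langle u,\hY_{n+1}\rangle}{1+t_{n+1}}=\frac{\langle u,\hY_n\rangle}{1+t_n}+\frac{\langle u,\,h_ne_n(\hY_n)+\sqrt{h_n}Z_n\rangle}{1+t_{n+1}} .
\]
It follows that $\langle u,\widehat X\rangle=\Lambda+G'$, where
\[
\Lambda=\frac{1+T}{T}\sum_{t_n\in[1,2)}\frac{h_n\tau\,\xi_n}{1+t_{n+1}}
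\]
and $G'$ is an independent centered Gaussian variable with variance at most $3$. We have $\E\Lambda\asymp\rho\sqrt d$ and $\E|\Lambda|^3\lesssim(\rho\sqrt d)^3+\rho^{3/2}$. If $\rho\sqrt d\le c$ for a small enough $c$, then
\[
\E\sin\langle u,\widehat X\rangle=\E\cos G'\cdot\E\sin\Lambda\ge e^{-3/2}\big(\E\Lambda-\tfrac16\E|\Lambda|^3\big)\gtrsim\rho\sqrt d .
\]
The same test function has mean zero under $q_\delta$. Therefore $\E_\omega\TV(q_\delta,\pout)\gtrsim\rho\sqrt d$. \qed

\begin{thebibliography}{99}\small

\bibitem[Aghapour and Bayraktar(2026)]{aghapour}
A.~Aghapour and E.~Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.

\bibitem[Alieva et~al.(2026)]{alieva}
A.~Alieva, G.~Iyer, A.~Novikov and L.~Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.

\bibitem[Altschuler and Chewi(2023)]{altschuler}
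J.~Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.

\bibitem[Arsenyan et~al.(2025)]{arsenyan}
V.~Arsenyan, E.~Vardanyan and A.~Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. Preprint, 2025.

\bibitem[Azangulov et~al.(2024)]{azangulov}
I.~Azangulov, G.~Deligiannidis and J.~Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. Preprint, 2024.

\bibitem[Benton et~al.(2024)]{benton}
J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem[Cai et~al.(2026)]{cai}
C.~Cai, Y.~Jiao and G.~Li. Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627, 2026.

\bibitem[Chen et~al.(2026)]{settling}
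F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

\bibitem[Chen et~al.(2023a)]{chensubspace}
M.~Chen, K.~Huang, T.~Zhao and M.~Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. \emph{ICML}, 2023.

\bibitem[Chen et~al.(2023b)]{chen}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.

\bibitem[Clark et~al.(1999)]{clark}
J.~M.~C. Clark, D.~Ocone and C.~Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Mathematics of Control, Signals and Systems}, 12, 1999.

\bibitem[Giapitzakis et~al.(2026)]{giapitzakis}
G.~Giapitzakis, A.~Moitra, A.~Risteski and D.~Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

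\bibitem[Guo et~al.(2005)]{guo}
D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Ho et~al.(2020)]{ho}
J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem[Huang et~al.(2024)]{huang}
Z.~Huang, Y.~Wei and Y.~Chen. Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. arXiv:2410.18784, 2024.

\bibitem[Li and Yan(2024)]{liyan}
G.~Li and Y.~Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. \emph{NeurIPS}, 2024.

\bibitem[Liang et~al.(2025)]{liang}
J.~Liang, Z.~Huang and Y.~Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. \emph{COLT}, 2025.

\bibitem[Liptser and Shiryaev(2001)]{liptser}
R.~Liptser and A.~Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

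\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Pope et~al.(2021)]{pope}
P.~Pope, C.~Zhu, A.~Abdelkader, M.~Goldblum and T.~Goldstein. The intrinsic dimension of images and its impact on learning. \emph{ICLR}, 2021.

\bibitem[Potaptchik et~al.(2024)]{potaptchik}
P.~Potaptchik, I.~Azangulov and G.~Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. Preprint, 2024.

\bibitem[Russo and Zou(2016)]{russo}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.

\bibitem[Verd\'u(2010)]{verdu}
S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Xu and Raginsky(2017)]{xu}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.

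\bibitem[Xun and Price(2026)]{xun}
Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}

\end{document}
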